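# Near-Optimal Interdiction of Shortest Paths and Two-Terminal Potential-Based Flows in Undirected Networks with a Subpolynomial Budget Excess

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact methods for designing systems that survive $k$ failures repeatedly solve an NP-hard interdiction problem. We show that for two basic classes of undirected networks, this problem can be solved almost optimally in polynomial time if the failure budget may grow by a subpolynomial factor. Fix $\varepsilon>0$ and let $N$ be the size of the graph. We find $N^{o(1)}k$ edges whose failure raises the distance between two terminals to at least $1-\varepsilon$ times the maximum attainable with $k$ failures. Under the Unique Games Conjecture, the factor $N^{o(1)}$ cannot be replaced by a constant. We prove the analogous result for the throughput of passive two-terminal potential-based networks without flow bounds, such as gas, water, and resistor networks. For these networks we also obtain a single-level linear formulation of polynomial size. It admits only $k$-resilient designs, and it admits every design that survives $N^{o(1)}k$ failures with a margin of $1+\varepsilon$. The results rest on a recursive rounding algorithm for locally consistent distance distributions.

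**Keywords:** resilient systems, shortest path interdiction, length-bounded cuts, potential-based flows, bicriteria approximation

## 1 Introduction

A design is *$k$-resilient* if it can still be operated after any $k$ of its vulnerable components have failed. Pfetsch and Schmitt [17] model the search for a cheapest such design as a three-level problem. They solve it by branch-and-cut, with a second branch-and-cut procedure that looks for a fatal failure scenario. They also ask for further inequalities that strengthen the formulations on the different levels.

This paper asks how well the inner search can be replaced by one linear program of polynomial size. The difficult systems are those in which the effects of many local failures add up, as travel times and pressure losses do.

Let $G=(V,E)$ be an undirected graph with $n$ nodes and terminals $s\ne t$. Parallel edges are allowed, loops are not. Given weights $w\colon E\to(0,\infty]$ and a budget $k>0$, the failure scenarios are
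$$\mathcal Z_k:=\{F\subseteq E: w(F)\le k\}.$$
The failure model of [17] has $w_e=1$ for vulnerable edges and $w_e=\infty$ for the others. We consider two operating models.

1. **Shortest paths.** Edges have lengths $\ell_e\ge0$, and the system needs a short $s$-$t$ path. The worst case is
$$\operatorname{dist}_k:=\max_{F\in\mathcal Z_k}\operatorname{dist}_{G-F}(s,t).$$

2. **Potential-based flows.** Edges have conductances $c_e\ge0$. A potential drop $\Delta\ge 0$ along $e$ induces the flow $c_e\Delta^{1/\tau}$, where $\tau\ge1$ is a fixed rational number. Resistor networks have $\tau=1$, water networks have $\tau\approx1.85$, and gas networks with the Weymouth equations have $\tau=2$. With $p:=1+1/\tau$, the throughput at unit potential difference is the *effective conductance*
$$C(G-F):=\min\Big\{\sum_{e=uv\in E\setminus F}c_e|\pi_u-\pi_v|^p:\ \pi\in\mathbb R^V,\ \pi_s=1,\ \pi_t=0\Big\}.\tag{1}$$
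The worst case is $C_k(c):=\min_{F\in\mathcal Z_k}C(G-F)$. We scale the admissible potential range to $[0,1]$. The network is then $k$-resilient for demand $d$ if and only if $C_k(c)\ge d$.

The second model is passive, has one entry and one exit, uses the same potential range at all nodes, and has no flow bounds. In both models only edges fail.

### 1.1 Contribution and Outline

For $\varepsilon\in(0,\tfrac12]$, put
$$N:=\max\{16,\ (|V|+|E|)/\varepsilon\},\qquad \alpha:=\exp\sqrt{\ln N\,\ln\ln N}=N^{o(1)}.$$
All algorithms are deterministic. "Polynomial" means polynomial in the input length and $1/\varepsilon$, and $k$ is part of the input. Hidden constants depend at most on $\tau$.

**Theorem 1.1.** *In the shortest path model, the following can be computed in polynomial time.*

*(a) Given $L>0$, a set $F$ with $\operatorname{dist}_{G-F}(s,t)\ge(1-\varepsilon)L$ whose weight is at most $\alpha^{O(1)}/\varepsilon$ times the least weight needed to reach distance $L$.*

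*(b) Given $k$, a set $F$ with $w(F)\le\alpha^{O(1)}k/\varepsilon$ and $\operatorname{dist}_{G-F}(s,t)\ge(1-\varepsilon)\operatorname{dist}_k$.*

**Theorem 1.2.** *In the potential-based model, one can compute in polynomial time a set $F$ with*
$$w(F)\le k':=\alpha^{O(1)}\varepsilon^{-4\tau-1}k\qquad\text{and}\qquad C(G-F)\le(1+\varepsilon)\,C_k(c).$$

**Theorem 1.3.** *In the potential-based model, given $G$, $w$, $k$, and a demand $d$, one can construct in polynomial time a system of linear inequalities in $c$ and auxiliary variables whose projection $\mathcal P$ onto $c$ satisfies*
$$\{c\ge0: C_{k'}(c)\ge(1+\varepsilon)d\}\ \subseteq\ \mathcal P\ \subseteq\ \{c\ge0:C_k(c)\ge d\},$$
*where again $k'=\alpha^{O(1)}\varepsilon^{-4\tau-1}k$.*

Thus the two inner levels of the design problem can be replaced by polynomially many linear constraints, with a bound on how conservative the replacement is.

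Section 1.2 reviews related work, and Section 1.3 explains why the usual relaxation fails. Section 2 introduces our relaxation, and Section 3 rounds it. The three theorems are proved in Section 4.

### 1.2 Literature Overview

Israeli and Wood [13] solve shortest path interdiction by decomposition with covering inequalities, an approach close to that of [17]. Khachiyan et al. [14] prove constant-factor hardness of approximation. The minimization version in Theorem 1.1(a) is the *length-bounded cut* problem. For unit lengths, Baier et al. [3] give an $O(n^{2/3})$-approximation that meets the length bound exactly. Lee [15] shows that, under the Unique Games Conjecture, neither problem has a bicriteria approximation with two constant factors.

For $\tau=1$, Etesami [10] studies the second model as *effective resistance interdiction*. With the budget respected exactly, he proves strong NP-hardness and gives an approximation with a polynomial ratio. Börner et al. [4] derive valid inequalities for the design of potential-based networks without failures. For ordinary maximum flows, bicriteria guarantees with constant factors are due to Burch et al. [5]. We know of no earlier polynomial-time algorithm, for either of our models on general undirected graphs, with subpolynomial loss in both the budget and the objective.

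We use several known ideas. The relaxation consists of locally consistent distributions, as in the Sherali–Adams hierarchy [18] and the metric labeling program of Chekuri et al. [6]. The algorithm uses region growing [11, 16] and sparse covers [1]. It also shortcuts a path by observing that few large neighborhoods can be disjoint, an argument familiar from hopsets and spanners [7, 9]. The *moving cuts* of Haeupler et al. [12] handle length bounds by lengthening edges, whereas we must delete them. The new step is Lemma 2.5 and its use in a recursion, which keeps the loss in length from compounding.

### 1.3 The Standard Relaxation

The separation problem in [17] requires a failure scenario to meet every feasible operating mode. For shortest paths, its linear relaxation is
$$\min\Big\{w^\top z:\ z\ge0,\ \sum_{e\in P}z_e\ge1\text{ for all $s$-$t$ paths $P$ with }\ell(P)<L\Big\}.\tag{2}$$
This relaxation is weak even if both criteria are relaxed.

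**Example 1.4.** Take nodes $s=0,1,\dots,m=t$. Join consecutive nodes by a vulnerable edge of length $0$ and weight $1$, and by an invulnerable edge of length $1$. Let $L=m/2$. A path shorter than $L$ uses more than $m/2$ vulnerable edges. Setting $z_e=2/m$ on these edges shows that (2) has value at most $2$. However, reaching distance $L/\beta$ takes at least $m/(2\beta)$ failures.

## 2 A Relaxation by Local Metrics

Relaxation (2) overlooks that a failure with a short bypass has little effect. We therefore record a distribution of the distance after failures for every pair of nodes.

**Definition 2.1.** A *local metric* $X$ assigns to each pair $u,v\in V$ the distribution of a finitely supported random variable $X_{uv}=X_{vu}\ge0$, with $X_{vv}=0$. For any three nodes, the three variables must have a coupling under which all triangle inequalities hold almost surely. A vector $z\in\mathbb R_+^E$ *pays for* $X$ if
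$$\Pr[X_{uv}>\ell_e]\le z_e\qquad\text{for all }e=uv\in E.\tag{3}$$

No joint distribution of all distances is required. Local metrics with values in $\{0,\dots,H\}$ are described by a linear system of size polynomial in $n$ and $H$. It has a distribution for each pair, a distribution on admissible distance triples for each three nodes, and equations matching their marginals.

We always require $z_e=0$ if $w_e=\infty$, and we put $\infty\cdot0=0$. Our algorithms delete only edges with $z_e>0$.

For $a\ge0$ and $h>0$, define the *excess*
$$D_a^h(u,v):=\frac1h\,\mathbb E\big[(\min\{X_{uv},h\}-a)^+\big].$$
It is symmetric in $u,v$ and nonincreasing in $a$.

**Lemma 2.2.** *If $z$ pays for $X$, then*

*(a) $D^h_{a+b}(u,v)\le D^h_a(u,y)+D^h_b(y,v)$ for all nodes $u,y,v$;*

*(b) $D^h_{\ell_e}(u,v)\le z_e$ for each edge $e=uv$;*

*(c) $\Pr[X_{uv}>h]\le2D^h_{h/2}(u,v)$.*

*Proof.* Under the coupling of the three distances,
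$$\min\{X_{uv},h\}-a-b\le(\min\{X_{uy},h\}-a)+(\min\{X_{yv},h\}-b).$$
Taking positive parts and expectations gives (a). In (b), the random variable inside the expectation is at most $h$ and vanishes unless $X_{uv}>\ell_e$. In (c), it equals $h/2$ whenever $X_{uv}>h$. □

**Example 2.3.** In Example 1.4, the invulnerable edges force $X_{i,i+1}\le1$. Hence $hD_0^h(i,i+1)\le z_e$ for the vulnerable edge $e$ between these nodes. If $X_{st}\ge L$ almost surely, Lemma 2.2(a) with $h=L$ gives $\sum_ez_e\ge L$, which is the correct bound.

For the rest of this section, assume that all lengths are positive integers and that $z$ pays for $X$. Fix $\Gamma\ge4$ and an integer $J\ge0$. We write $E[U]$ for the edge set of the induced subgraph $G[U]$.

**Definition 2.4.** Let $U\subseteq V$ and $r>0$. A set $F\subseteq E[U]$ is *$r$-separating for $U$* if

1. it contains every $e\in E[U]$ with $z_e>r$, and
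2. for each $j\in\{0,\dots,J\}$, the ends $u,v$ of every path of length at most $2^j$ in $G[U]-F$ satisfy $\Pr[X_{uv}>\Gamma2^j]\le r$.

This definition loses a factor $\Gamma$ in length. Because it holds on all scales at once, it also controls the excess over the *exact* length of a path.

**Lemma 2.5.** *Let $F$ be $r$-separating for $U$ and let $0\le j\le J$. Every $u$-$v$ path $P$ in $G[U]-F$ with $\ell(P)\le2^j$ satisfies*
$$D_{\ell(P)}^{\Gamma2^j}(u,v)\le(2j+1)\,r.$$

*Proof.* The claim is clear for paths without edges. For $j=0$, any other path is a single edge with $z_e\le r$, and Lemma 2.2(b) applies.

Let $j\ge1$ and $h=\Gamma2^j$. Split $P$ at an edge $e$ containing its midpoint. This leaves two possibly trivial paths, each of length at most $2^{j-1}$. For all $x,a\ge0$,
$$(\min\{x,h\}-a)^+\le(\min\{x,h/2\}-a)^++\tfrac h2\,\mathbf 1[x>h/2].$$
Let $P'$ be one of the two paths, with ends $u',v'$. Induction and Definition 2.4 give
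$$D^h_{\ell(P')}(u',v')\le\tfrac12D^{h/2}_{\ell(P')}(u',v')+\tfrac12\Pr[X_{u'v'}>h/2]\le\tfrac12(2j-1)r+\tfrac12r=jr.$$
By Lemma 2.2, the two paths and $e$ together contribute at most $2jr+z_e\le(2j+1)r$. □

## 3 The Rounding Algorithm

### 3.1 Two Decomposition Tools

The first tool is the sparse cover theorem of Awerbuch and Peleg, applied to closed neighborhoods. Put $\kappa:=4\lceil\log_2n\rceil$.

**Lemma 3.1 ([1]).** *For an unweighted graph with at most $n$ nodes, one can compute in polynomial time a family of node sets, called clusters, with the following properties. Every closed neighborhood lies in some cluster. Any two nodes of a cluster are at distance at most $\kappa$. Every node lies in at most $\kappa$ clusters.*

The second tool is the node version of region growing [11, 16]. We include the standard proof.

**Lemma 3.2.** *Consider a graph on $m$ nodes with node lengths $x\ge0$ and node weights $y\ge0$. One can compute in polynomial time a set $S$ of nodes of positive length with $y(S)\le4\ln(m+1)\,x^\top y$ and the following property. Any two nodes that remain connected after deleting $S$ are joined by a path whose node lengths sum to at most $1$.*

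*Proof.* Put $\Phi=x^\top y$. If $\Phi=0$, take all nodes of positive length. Otherwise, choose a root in the remaining graph. Let $\delta(v)$ be the least length of a path from the root to $v$, counting both ends. For $\xi\in(0,\frac12]$, define
$$S_\xi=\{v:\delta(v)-x_v<\xi\le\delta(v)\},\qquad \operatorname{vol}(\xi)=\frac\Phi m+\int_0^\xi y(S_\eta)\,d\eta .$$
Since $\operatorname{vol}(\frac12)\le(m+1)\Phi/m$, some $\xi$ satisfies $y(S_\xi)\le2\ln(m+1)\operatorname{vol}(\xi)$. It suffices to test the right endpoints of the intervals on which $S_\xi$ is constant.

Add $S_\xi$ to $S$. This cuts off the nodes with $\delta(v)<\xi$, any two of which are joined by a path of length at most $1$. Remove these nodes and $S_\xi$, and repeat. The integral is at most the sum of $x_vy_v$ over the removed nodes. Hence the volumes of all rounds sum to at most $2\Phi$. □

### 3.2 The Recursion

We keep the assumptions of Definition 2.4 and set
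$$\gamma:=\lceil\alpha\rceil,\qquad\Gamma:=8\kappa\gamma,\qquad I:=\lceil\log_2(3\kappa n)\rceil,\qquad J:=\lceil\log_2(2n/\varepsilon)\rceil .$$
Note that $\kappa,I,J=O(\log N)$. For $A\subseteq E$, write $\|A\|:=\sum_{e\in A}w_ez_e$.

**Proposition 3.3.** *Let $\theta\ge0$ be an integer, let $1\le|U|\le\gamma^\theta$, and let $r>0$. One can compute an $r$-separating set $F$ for $U$, consisting of edges with $z_e>0$, such that*
$$w(F)\le K_\theta\,\frac{\|E[U]\|}r,\qquad\text{where }K_\theta+1\le\big(O(\log N)\big)^{6\theta}.$$

*Proof.* If $|U|=1$, take $F=\emptyset$. In particular, $K_0=0$.

Now let $\theta\ge1$. For each $j\in\{0,\dots,J\}$ we construct a set $F_j$ that enforces the second condition of Definition 2.4 for this $j$. We return
$$F:=\{e\in E[U]:z_e>r\}\cup F_0\cup\dots\cup F_J.$$
Fix $j$. Put $\lambda:=2^j$ and $h:=\Gamma\lambda$, and abbreviate $D_a:=D_a^h$.

**Step 1: Clusters and groups.** For $i=0,\dots,I$, let $\rho_i:=2^{i-I}r/4$. Apply Lemma 3.1 to the graph on $U$ in which $u$ and $v$ are adjacent if $D_\lambda(u,v)\le\rho_i$. For each $v\in U$, choose a cluster
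$$B_i(v)\supseteq\{u\in U:D_\lambda(v,u)\le\rho_i\}.$$
By Lemma 2.2(a), any two nodes $u,u'$ of a cluster of level $i$ satisfy
$$D_{\kappa\lambda}(u,u')\le\kappa\rho_i.\tag{4}$$

Call a cluster *large* if it has more than $|U|/\gamma$ nodes, and *small* otherwise. Let $i(v)$ be the least $i$ for which $B_i(v)$ is large. If there is none, let $i(v):=I+1$.

We partition $U$ into *groups*. A node with $i(v)=0$ forms an unlabeled group by itself. Every other node receives the label $(i,B_i(v))$ with $i=i(v)-1$, and nodes with the same label form a group. If a group has label $(i,B)$, then $B$ is small and contains the group.

**Step 2: Guards.** Let $g$ be a group with label $(i,B)$. Put $r_i:=\rho_i/(2J+2)$, and let $E_B$ be the set of edges in $E[U]$ with at least one end in $B$. Since $|B|\le\gamma^{\theta-1}$, we can recursively compute an $r_i$-separating set for $B$. Add to it all $e\in E_B$ with $z_e>r_i$, and call the result the *guard* $F_g$. Then
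$$w(F_g)\le(K_{\theta-1}+1)\,\|E_B\|/r_i.\tag{5}$$

*Claim.* If a path of length at most $\lambda$ in $G[U]-F_g$ leads from $v\in g$ to $u$, then $D_\lambda(v,u)\le\rho_i$. In particular, $u\in B$.

We use induction on the number of edges, the case of no edges being clear. Let the path consist of a $v$-$u'$ path $P'$ followed by an edge $e$. By induction, all nodes of $P'$ lie in $B$. Lemma 2.5, applied to $B$, gives $D_{\ell(P')}(v,u')\le(2j+1)r_i$. Moreover, $e\in E_B\setminus F_g$, so $z_e\le r_i$. Lemma 2.2 now gives $D_\lambda(v,u)\le(2j+2)r_i\le\rho_i$. This proves the claim.

**Step 3: Selection.** Form an auxiliary graph with a node for each group and a node for each edge $e\in E[U]$ with $\ell_e\le\lambda$. Join the node of $e$ to the groups containing its ends. Assign lengths and weights as follows.

| Node | Length $x$ | Weight $y$ |
|---|---|---|
| edge $e$ | $4z_e/r$ | $w_e$ if $z_e>0$, otherwise $0$ |
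| group $g$ with label $(i,B)$ | $24\kappa\rho_i/r$ | $w(F_g)$ |
| unlabeled group | $0$ | $0$ |

Let $S$ be the set given by Lemma 3.2. Define $F_j$ to consist of the edges in $S$ and the guards of the groups in $S$. Unlabeled groups have length $0$ and are never selected.

**Step 4: Correctness.** Let $P$ be a $u$-$v$ path of length at most $\lambda$ in $G[U]-F_j$. By Lemma 2.2(c), it suffices to prove
$$D_{h/2}(u,v)\le r/2.\tag{6}$$

Suppose first that $P$ contains a node of a group in $S$. Apply the claim from this node in both directions. This gives $D_{2\lambda}(u,v)\le2\rho_I=r/2$, and (6) follows because $2\lambda\le h/2$.

Otherwise, the groups of $u$ and $v$ remain connected after deleting $S$. Hence they are joined by a simple auxiliary path
$$Q=(g_0,e_1,g_1,\dots,e_q,g_q)$$
of length at most $1$. Note that $Q$ may be very long with respect to $\ell$. Let $e_b$ join $v_{b-1}\in g_{b-1}$ to $u_b\in g_b$, and put $u_0:=u$ and $v_q:=v$.

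A group with a label of level $I$ has length $6\kappa>1$, so it does not lie on $Q$. Therefore $i(u_b)\le I$ for every $b$, and the cluster $Y_b:=B_{i(u_b)}(u_b)$ is large. Put $\sigma_b:=\kappa\rho_{i(u_b)}$. By (4),
$$D_{\kappa\lambda}(u_b,y)\le\sigma_b\quad\text{for all }y\in Y_b,\qquad D_{\kappa\lambda}(u_b,v_b)\le\sigma_b.\tag{7}$$
For the second inequality, observe that $u_b$ and $v_b$ are either equal or lie in a common cluster of level $i(u_b)-1$.

We cut the sequence $0,\dots,q$ into intervals. The first starts at $0$. An interval starting at $b$ ends at the largest $b'$ with $Y_b\cap Y_{b'}\ne\emptyset$, and the next starts at $b'+1$. The clusters at the starting indices are pairwise disjoint and large. Hence there are fewer than $\gamma$ intervals.

For an interval $[b,b']$, go from $u_b$ to a node of $Y_b\cap Y_{b'}$, then to $u_{b'}$, and then to $v_{b'}$. By (7),
$$D_{3\kappa\lambda}(u_b,v_{b'})\le\sigma_b+2\sigma_{b'}\le3(\sigma_b+\dots+\sigma_{b'}).$$
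Consecutive intervals are linked by an edge of $Q$, which has $\ell$-length at most $\lambda$. Since $\gamma(3\kappa+1)\lambda\le h/2$, Lemma 2.2 yields
$$D_{h/2}(u,v)\le3\sum_{b=0}^q\sigma_b+\sum_{b=1}^qz_{e_b}.$$

Each edge and each labeled group contributes exactly $r/4$ times its auxiliary length to the right-hand side. Together they contribute at most $r/4$. The unlabeled groups contribute at most $3\kappa\rho_0n\le r/4$. This proves (6).

**Step 5: Weight.** On each level $i$, an edge belongs to $E_B$ for at most $2\kappa$ clusters $B$. When (5) is multiplied by the length of the group, $\rho_i$ cancels. Thus
$$x^\top y\le\Big(4+48\kappa^2(I+1)(2J+2)(K_{\theta-1}+1)\Big)\frac{\|E[U]\|}r .$$
By Lemma 3.2, $w(F_j)\le y(S)=O(\log N)\,x^\top y$. There are $J+1$ values of $j$, and the edges with $z_e>r$ have weight at most $\|E[U]\|/r$. We may therefore take $K_\theta+1=O(\log^6N)(K_{\theta-1}+1)$. □

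### 3.3 The Rounding Theorem

A second use of Lemma 2.5 moves the factor $\Gamma$ from the length to the budget.

**Theorem 3.4.** *Let lengths and weights be nonnegative, let $z$ pay for an explicitly given local metric $X$, and let $L>0$. One can compute in polynomial time a set $F$ of edges with $z_e>0$ such that*
$$w(F)\le\frac{\alpha^{O(1)}}\varepsilon\,w^\top z$$
*and $\operatorname{dist}_{G-F}(u,v)\ge(1-\varepsilon)L$ for all pairs with $X_{uv}\ge L$ almost surely.*

*Proof.* Scale $\ell$, $X$, and $L$ so that $L=2^J\ge2n/\varepsilon$. The lengths $\ell'_e:=1+\lfloor\ell_e\rfloor$ are positive integers, and (3) still holds for them. With these lengths, apply Proposition 3.3 to
$$U=V,\qquad\theta=\lceil\ln n/\ln\gamma\rceil,\qquad r=\frac\varepsilon{2\Gamma(2J+1)}.$$
We have $\theta\le1+\sqrt{\ln N/\ln\ln N}$, so $K_\theta\le\alpha^{O(1)}$. Also $1/r\le\alpha^{O(1)}/\varepsilon$. This gives the weight bound.

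Let $X_{uv}\ge L$ almost surely, and suppose that $G-F$ contains a simple $u$-$v$ path $P$ with $\ell(P)<(1-\varepsilon)L$. Then $\ell'(P)\le\ell(P)+n<(1-\varepsilon/2)L$. Consequently,
$$D^{\Gamma L}_{\ell'(P)}(u,v)\ge\frac{L-\ell'(P)}{\Gamma L}>\frac\varepsilon{2\Gamma}=(2J+1)r,$$
which contradicts Lemma 2.5.

Each call of the recursion passes each of its nodes to at most $(J+1)(I+1)\kappa$ further calls. The total number of calls is therefore at most $n\alpha^{O(1)}$. Each takes polynomial time, apart from its recursive calls. □

## 4 Applications

In this section we obtain errors of the form $1\pm O(\varepsilon)$. Dividing $\varepsilon$ by a constant gives the theorems as stated.

### 4.1 Shortest Paths

*Proof of Theorem 1.1.* Put $H:=\lceil n/\varepsilon\rceil$ and $\tilde\ell_e:=\lceil\ell_eH/L\rceil$. Minimize $w^\top z$ over all local metrics $X$ with values in $\{0,\dots,H\}$ and $X_{st}=H$ almost surely, and all $z$ that pay for $X$ with respect to $\tilde\ell$. This is a linear program of polynomial size.

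Suppose that a set $F^*$ of finite weight achieves $\ell$-distance at least $L$. Take the $\tilde\ell$-distances in $G-F^*$, truncated at $H$, together with the incidence vector of $F^*$. They form a feasible solution, so the optimal value is at most $w(F^*)$.

Theorem 3.4 turns an optimal solution into a set $F$ after whose deletion the $\tilde\ell$-distance is at least $(1-\varepsilon)H$. The $\ell$-distance is then at least
$$\frac LH\big((1-\varepsilon)H-n\big)\ge(1-2\varepsilon)L.$$
This proves (a).

For (b), a minimum cut computation handles the case $\operatorname{dist}_k=\infty$. If $0<\operatorname{dist}_k<\infty$, then $\operatorname{dist}_k$ lies between the least positive length $\ell_{\min}$ and $\ell(E)$. Try all $L=(1+\varepsilon)^i\ell_{\min}$ in this range, and round the solution for the largest $L$ whose program has value at most $k$. This $L$ is at least $\operatorname{dist}_k/(1+\varepsilon)$. If no such $L$ exists, then $\operatorname{dist}_k=0$ and we return $F=\emptyset$. □

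### 4.2 Gas, Water, and Resistor Networks

Recall that $p=1+1/\tau\in(1,2]$. We treat powers and roots as exact. Rational approximations with relative error $\varepsilon$ change only the constants below.

Again let $H:=\lceil n/\varepsilon\rceil$. The relaxation chooses a local metric $X$ with values in $\{0,\dots,H\}$ and $X_{st}=H$ almost surely. For each edge $e=uv$, it also chooses a joint distribution of $X_{uv}$ and a failure indicator $Z_e\in\{0,1\}$. Write $z_e:=\Pr[Z_e=1]$ and $Y_e:=(1-Z_e)X_{uv}$, and define
$$\Lambda_k(c):=\min\Big\{H^{-p}\sum_{e\in E}c_e\,\mathbb E[Y_e^p]\ :\ w^\top z\le k\Big\}.\tag{8}$$
This is a linear program of polynomial size. Its feasible region does not depend on $c$.

**Lemma 4.1.** *Program (8) is feasible, and $\Lambda_k(c)\le(1+\varepsilon)^2\,C_k(c)$.*

*Proof.* Let $F^*$ and $\pi$ attain $C_k(c)$. Give each edge $uv\notin F^*$ the length $\lfloor(H+n)|\pi_u-\pi_v|\rfloor$. Every simple $s$-$t$ path in $G-F^*$ then has length at least $H$. Let $X$ be the distance in $G-F^*$, truncated at $H$, and let $Z$ indicate $F^*$. This solution is feasible. It has $Y_e=0$ for $e\in F^*$ and $Y_e\le(1+\varepsilon)H|\pi_u-\pi_v|$ for $e=uv\notin F^*$. □

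Rounding (8) directly would multiply both the budget and the conductance by $\alpha^{O(1)}$. To avoid the second loss, we first add many independent copies of the solution. This concentrates the potential drops at the price of more failures.

**Lemma 4.2.** *One can compute in polynomial time a set $F$ with $w(F)\le\alpha^{O(1)}\varepsilon^{-4\tau-1}k$ and $C(G-F)\le(1+O(\varepsilon))\,\Lambda_k(c)$.*

*Proof.* Take an optimal solution of (8), with value $\Lambda$. Let $A=\alpha^{O(1)}/\varepsilon$ bound the factor in Theorem 3.4 for all graphs whose size parameter is at most $N^2$. Put
$$M:=\lceil(512A/\varepsilon^3)^\tau\rceil\le N^{O(1)}.$$

*Adding copies.* Let $\hat X_{uv}$ and $\hat Y_e$ be sums of $M$ independent copies of $X_{uv}$ and $Y_e$. Their distributions can be computed in polynomial time. Summing independent copies of the triple couplings shows that $\hat X$ is a local metric. Moreover, $\hat X_{st}=MH$ almost surely. For $e=uv$ and $a\ge0$, a union bound over the $M$ failure indicators gives
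$$\Pr[\hat X_{uv}>a]\le Mz_e+\Pr[\hat Y_e>a].\tag{9}$$

Put $\mu_e:=\mathbb E Y_e$ and $\nu_e:=(\mathbb E Y_e^p)^{1/p}\ge\mu_e$. Then $\sum_ec_e\nu_e^p=H^p\Lambda$. Define integer thresholds
$$a_{e,0}:=\lfloor(1+\varepsilon)M\nu_e\rfloor,\qquad a_{e,j+1}:=2a_{e,j}+1 .$$

The inequality of von Bahr and Esseen [2] states that $\mathbb E|\sum_iW_i|^p\le2\sum_i\mathbb E|W_i|^p$ for independent centered variables $W_i$ and $1\le p\le2$. Since $|Y_e-\mu_e|^p\le Y_e^p+\mu_e^p$, it gives $\mathbb E|\hat Y_e-M\mu_e|^p\le4M\nu_e^p$.

If the integer $\hat Y_e$ exceeds $a_{e,0}$, then it exceeds $(1+\varepsilon)M\mu_e$, and so $\hat Y_e\le(2/\varepsilon)(\hat Y_e-M\mu_e)$. Hence
$$\mathbb E\big[\hat Y_e^p\,\mathbf 1[\hat Y_e>a_{e,0}]\big]\le16M\nu_e^p/\varepsilon^2 .$$
The numbers $a_{e,j}+1$ double with $j$, and $a_{e,j+1}<2(a_{e,j}+1)$. The sum of $a_{e,j+1}^p$ over all $j$ with $a_{e,j}<\hat Y_e$ is therefore at most $2(2\hat Y_e)^p\le8\hat Y_e^p$. Taking expectations yields
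$$\sum_{j\ge0}a_{e,j+1}^p\Pr[\hat Y_e>a_{e,j}]\le128M\nu_e^p/\varepsilon^2.\tag{10}$$

*An auxiliary network.* Let $j_e$ be the least $j$ with $\Pr[\hat Y_e>a_{e,j}]\le Mz_e$. Since $\hat Y_e\le MH$, we have $j_e=O(\log N)$. Form $\hat G$ by replacing each edge $e$ with parallel edges $e^0,\dots,e^{j_e}$, where $e^j$ has length $a_{e,j}$. With $R:=256MH^p\Lambda/\varepsilon^2$, assign the following values, reading $0/0$ as $0$.

| Edge | $\hat z$ | $\hat w$ |
|---|---|---|
| $e^j$ with $j<j_e$ | $2\Pr[\hat Y_e>a_{e,j}]$ | $c_e\,a_{e,j+1}^p/R$ |
| $e^{j_e}$ | $2Mz_e$ | $w_e/(2Mk)$ |

By (9), $\hat z$ pays for $\hat X$. The first row contributes at most $1$ to $\hat w^\top\hat z$ by (10). The second contributes at most $1$ because $w^\top z\le k$.

The size parameter of $\hat G$ is $O(N\log N)$. This is at most $N^2$ once $N$ exceeds a constant, which we can ensure at the outset by adding isolated nodes. Theorem 3.4 thus gives a set $\hat F$ with
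$$\hat w(\hat F)\le2A,\qquad\operatorname{dist}_{\hat G-\hat F}(s,t)\ge(1-\varepsilon)MH.$$

*The failure scenario.* Let $F:=\{e:e^{j_e}\in\hat F\}$. Then $w(F)\le4AMk=\alpha^{O(1)}\varepsilon^{-4\tau-1}k$. Define
$$\pi_v:=\min\Big\{1,\ \frac{\operatorname{dist}_{\hat G-\hat F}(t,v)}{(1-\varepsilon)MH}\Big\},$$
so that $\pi_s=1$ and $\pi_t=0$.

For $e=uv\notin F$, let $j$ be the least index with $e^j\notin\hat F$. Then $|\pi_u-\pi_v|\le a_{e,j}/((1-\varepsilon)MH)$. If $j\ge1$, then $e^{j-1}\in\hat F$ and $c_ea_{e,j}^p=R\,\hat w(e^{j-1})$. Substituting $\pi$ into (1) gives
$$C(G-F)\le\frac{\sum_ec_ea_{e,0}^p+2AR}{((1-\varepsilon)MH)^p}\le\frac{(1+\varepsilon)^p+512AM^{1-p}/\varepsilon^2}{(1-\varepsilon)^p}\,\Lambda .$$
Finally, $M^{p-1}=M^{1/\tau}\ge512A/\varepsilon^3$. The right-hand side is therefore $(1+O(\varepsilon))\Lambda$. □

Lemmas 4.1 and 4.2 together prove Theorem 1.2.

### 4.3 A Single-Level Design Formulation

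*Proof of Theorem 1.3.* Define
$$\mathcal P:=\{c\ge0:\Lambda_k(c)\ge(1+\varepsilon)^2d\}.$$
If $c\in\mathcal P$, then $C_k(c)\ge d$ by Lemma 4.1. If $c\ge0$ lies outside $\mathcal P$, then $C_{k'}(c)<(1+O(\varepsilon))d$ by Lemma 4.2. This proves both inclusions.

Write (8) in the standard form $\min\{(Tc)^\top\xi: W\xi=b,\ \xi\ge0\}$, where $T$, $W$, and $b$ do not depend on $c$. The program is feasible and bounded. By linear programming duality, $c\in\mathcal P$ if and only if some $\eta$ satisfies
$$c\ge0,\qquad W^\top\eta\le Tc,\qquad b^\top\eta\ge(1+\varepsilon)^2d.\tag{11}$$
This system is linear in $(c,\eta)$ and has polynomial size. □

To use (11) in the design model of [17], substitute $c_e=\bar c_ex_e$. Here $\bar c_e$ is the conductance of a candidate pipe, and $x_e\in\{0,1\}$ indicates whether it is built. Adding (11) to the first-level constraints gives a single-level problem with no further integer variables.

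Every solution of this problem is $k$-resilient. Its optimal cost is at most that of the cheapest design that is $k'$-resilient for demand $(1+\varepsilon)d$. Several two-terminal load cases are handled by one copy of (11) each. If the conductances are instead chosen from an explicitly given polytope at linear cost, the whole problem is a linear program.

## 5 Conclusion

For shortest paths and for passive two-terminal potential-based flows in undirected networks, one linear program approximates the worst failure scenario. The loss is $1\pm\varepsilon$ in the performance of the system and, for fixed $\varepsilon$, subpolynomial in the failure budget. In the potential-based model, dualizing this program removes the two inner levels of the design problem. The programs are large, and we make no claim about their practical performance.

Two questions remain open. The first is whether the budget factor can be made polylogarithmic. The second is how far the method extends. Our shortcut argument uses the symmetry of distances, so it does not cover directed networks. Prescribed loads at many nodes, as in general gas network nominations [8], are also not covered.
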